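# Pass–Memory Trade-offs Separate Model Averaging from Model Selection in Generalized Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider $m$ possibly misspecified generalized linear models with at most $s$ parameters each, when the $n$ data rows can be read $p$ times but only about $r$ rows can be stored. Under curvature and sub-Gaussian covariate conditions, and for fixed $p$, we construct a subsample-based model average whose full-data loss exceeds that of the best candidate by at most order $\{(s+\log m)/r\}^p$. For linear regression, random row combinations remove the covariate condition. We also prove lower bounds for all memory-limited algorithms under worst-case row order. In linear regression with $s$, $\log m$, $\log n$ and the numerical precision at most $\log^2 r$, the optimal worst-case excess loss is $r^{-p+o(1)}$ for averaging and $r^{-1/2+o(1)}$ for selection. The averaging lower bound uses candidates with fixed coefficients, while the selection lower bound holds for the best subset of size two. Related lower bounds hold for logistic regression. For i.i.d. rows with bounded parameters and sub-exponential scores, one pass with subsamples of size $r\asymp s+\log m+\log\log n$ gives an oracle inequality with leading constant one and the optimal full-data remainder, provided $n\gtrsim r\log^2 n$.

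Keywords: Aggregation, Big Data, Communication Complexity, Oracle Inequality, Subsampling

## 1 Introduction

Subsampling reduces the cost of fitting a model to a massive dataset. One line of work chooses informative sampling probabilities (Ma et al., 2015; Wang et al., 2018). This lowers the variance, but the convergence rate is still determined by the subsample size $r$. A second line corrects the subsample fit with a score computed on the full data. Examples are approximate Newton and surrogate likelihood methods (Shamir et al., 2014; Jordan et al., 2019), the iterative Hessian sketch (Pilanci and Wainwright, 2016), and subsampled one-step estimation (Su and Wang, 2024). These methods reach full-data accuracy for one convex or locally regular problem.

Yu, Wang and Ai (2024) studied subsampling when the model is uncertain. They derived a subsample Akaike information criterion (AIC), averaged the candidates with smoothed AIC weights, and proposed sampling probabilities for this purpose. Their motivation was to perform as well as the best candidate without fitting every candidate to all $n$ rows. Their error bounds are of order $r^{-1/2}$, up to dimensional and logarithmic factors. This leaves open how closely the best candidate can be matched with such a budget, and whether averaging is needed to do so.

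Three difficulties arise. First, a union of models is not convex. A score correction is accurate near the point where it was computed, and it cannot rank two distant candidates with nearly equal losses. Second, when all candidates are misspecified, a multiplicative bound on the approximation error can be much larger than the statistical error. Third, a limitation of one sampling scheme says little about other uses of the same memory.

We address these difficulties with the following results.

1. Under curvature and sub-Gaussian conditions, $p$ passes yield an average of at most $p+1$ candidates whose excess loss is of order $\{(s+\log m)/r\}^p$ for fixed $p$ (Theorem 1). For linear regression, a sketching version works for every dataset.
2. For i.i.d. rows, under additional boundedness and score conditions, one pass attains the optimal full-data oracle inequality. Each candidate is fitted only to subsamples of size $O(s+\log m+\log\log n)$ (Theorem 2).
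3. Under worst-case row order, no averaging algorithm improves the exponent $p$ uniformly over candidate lists (Theorem 3). For selection in linear regression, the optimal exponent is $1/2$ for every fixed $p$ (Theorem 4 and Corollary 1).

The reason for the separation is that an average does not have to resolve a near tie. If two distant candidates have similar losses, an average improves on both by a multiple of their squared distance. The subsampling error is a smaller multiple of the same quantity.

The statistical advantage of averaging is well known: its optimal remainder is $\log(m)/n$, against $\{\log(m)/n\}^{1/2}$ for selection (Tsybakov, 2003; Juditsky et al., 2008; Rigollet, 2012). Our averaging step is a fixed-weight form of the star algorithm of Audibert (2007), and we use its geometric analysis by Liang et al. (2015); see also Kanade et al. (2022). Those procedures evaluate every candidate on the whole sample. The use of growing batches in one pass follows Frostig et al. (2015), who treated a single convex model.

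The closest computational result is that of Mai et al. (2023). They showed that an oblivious sketch for $s$-sparse least squares with $q$ covariates needs $\Theta(s\log(q/s)/\epsilon^2)$ rows for relative error $\epsilon$. Theorem 4 establishes the $\epsilon^{-2}$ barrier for adaptive multi-pass algorithms, and Theorem 1 shows that averaging overcomes it. Enlarging the output is known to help in sparse recovery (Price and Woodruff, 2011) and in hard thresholding under restricted eigenvalue conditions (Jain et al., 2014). Our linear regression bound allows arbitrary collinearity and arbitrary lists. Dagan and Shamir (2018) proved related memory bounds for finding correlated variables. We are not aware of an earlier determination of either multi-pass exponent.

Section 2 gives the setup. Section 3 presents the estimator and its guarantees, and Section 4 gives the lower bounds. Section 5 concludes. All proofs are in the Supplementary Material.

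## 2 Preliminaries

### 2.1 Model Setup and Notations

The data are $(x_i,y_i)\in\mathbb R^q\times\mathbb R$, $i=1,\dots,n$. The working density of $y$ given $x$ is proportional to $\exp\{yx^{\rm T}\beta-\psi(x^{\rm T}\beta)\}$. For a distribution $P$ of $(x,y)$, put
$$L(\beta)=P\{\psi(x^{\rm T}\beta)-yx^{\rm T}\beta\},\qquad \|u\|^2=P(x^{\rm T}u)^2 .$$
Except in Theorem 2, $P$ is the empirical distribution of a fixed dataset. In Theorem 2 it is the population distribution, and differences of $L$ are differences of Kullback–Leibler divergences. Vectors with $\|u\|=0$ affect no linear predictor, and we identify them with zero.

Candidate $k\in\{1,\dots,m\}$, $m\ge2$, is a nonempty compact convex set $\Lambda_k$ in a coordinate subspace $V_k$ of dimension $q_k\le s$. In linear regression, where $\psi(t)=t^2/2$, we also allow $\Lambda_k=V_k$. A singleton represents a candidate that has already been fitted.

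A *model average* is a vector $\sum_k\omega_k\beta_{(k)}$, where $\beta_{(k)}\in\Lambda_k$ and $\omega$ is a probability vector. These vectors form the convex hull $\Theta$ of the candidates. The *excess loss* of $\beta$ is
$$L(\beta)-\min_k\min_{\Lambda_k}L .$$
A *selection rule* returns an index $k$, and we credit it with the exact full-data fit of that candidate.

### 2.2 General Subsampling Framework

The procedure runs for $T$ rounds. Each round uses $r$ fresh independent draws from $P$, and $L^*$ denotes their average loss. For fixed data this is uniform subsampling with replacement. Let $0<\mu\le1\le K$.

**Assumption 1.** *Either $\psi(t)=t^2/2$ and $\mu=1$, or the following hold. There is an interval $I$ on which $|\ddot\psi|$ and $|\dddot\psi|$ are at most $K$. For every $\beta\in\Theta$, we have $x^{\rm T}\beta\in I$ almost surely, $\|\beta\|\le K$, and $u^{\rm T}\nabla^2L(\beta)u\ge\mu\|u\|^2$ for all $u$.*

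**Assumption 2.** *If $\|u\|=1$ and $u$ has at most $(T+3)s$ nonzero entries, then $P\exp\{(x^{\rm T}u)^2/K^2\}\le2$.*

Neither assumption requires a correct candidate or bounds the condition number of the covariates. Below, $C$ denotes a constant depending only on $K$ and $\mu$, unless a subscript indicates other dependence.

For linear regression we may replace the subsample by a *sketch*. Its $r$ rows are independent copies of $n^{-1/2}\sum_i\zeta_i(x_i,y_i)$, where the $\zeta_i$ are independent random signs. A sketched row has the same second moments as $P$, and it satisfies Assumption 2 with $K=2$ for every dataset.

## 3 Score-corrected Subsample Model Averaging

### 3.1 Model Averaging Subsampling Strategy

A round starts from a current average $b\in\Theta$ and a vector $g$ that equals or estimates $\nabla L(b)$. We treat $b$ as an additional candidate $\Lambda_0=\{b\}$. Given penalties $c_0,\dots,c_m$, define
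$$\tilde L(\beta)=L^*(\beta)+\{g-\nabla L^*(b)\}^{\rm T}\beta .$$
The round computes
$$(j,f)\in\mathop{\arg\min}_{0\le j\le m,\ f\in\Lambda_j}\{\tilde L(f)+c_j\},\qquad 
(l,h)\in\mathop{\arg\min}_{0\le l\le m,\ h\in\Lambda_l}\Big\{\tilde L\Big(\frac{f+h}2\Big)+\frac{c_l}2\Big\},\tag{1}$$
and returns
$$b^+=\tfrac34f+\tfrac14h,\qquad c^+=\tfrac34c_j+\tfrac14c_l .\tag{2}$$
Each candidate is therefore fitted twice, by a convex problem with $r$ rows and at most $s$ parameters. If a minimum does not exist, the round returns $(b,c_0)$. This does not happen on the events used in the proofs.

**Algorithm 1.** Fix penalties $c_1,\dots,c_m$. Start from $\beta_0\in\Lambda_1$ with $c_0=c_1$. For $t=1,\dots,p$:

1. In one pass, compute $g=\nabla L(\beta_{t-1})$ and draw a fresh subsample.
2. Apply (1)–(2) with $b=\beta_{t-1}$. Set $\beta_t=b^+$ and replace $c_0$ by $c^+$.

By induction, $\beta_t$ is an average of at most $t+1$ candidates, and $c_0=\sum_k\omega_kc_k$ for its weights $\omega$. The algorithm stores $O(rq)$ numbers. A pass costs $O(nq)$ operations with a subsample of size $r\le n$, and $O(nqr)$ with the sketch.

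### 3.2 Theoretical Properties

**Theorem 1.** *Let the data be fixed and let Assumptions 1–2 hold with $T=p$. Let $z\ge1$ and $d=s+\log(mp)+z$. There is a constant $C$ such that, if $r\ge Cd$, then with probability at least $1-e^{-z}$,*
$$L(\beta_p)+\sum_k\omega_kc_k\le\min_k\inf_{\beta\in\Lambda_k}\Big\{L(\beta)+c_k+\Big(\frac{Cd}r\Big)^p\|\beta-\beta_0\|^2\Big\}.\tag{3}$$
*For linear regression with the sketch, this holds for every dataset, with an absolute constant $C$.*

**Remark 1.** Take $c_k=q_k/n$. Up to a common additive constant, $2n(\min_{\Lambda_k}L+c_k)$ is the full-data AIC of candidate $k$. The left side of (3), multiplied by $2n$, has the form of the averaging criterion of Zhang et al. (2016). For bounded $\Theta$, a subsample size of order $dn^{1/p}$ makes this criterion at most the smallest full-data AIC plus one. The weights in (2) are not smoothed AIC weights, and the components need not be maximum likelihood fits.

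A conditional-gradient update gives geometric convergence without Assumption 2, although its rate does not improve with $r$.

**Proposition 1.** *Let the data be fixed, with $\mu\le\ddot\psi(x_i^{\rm T}\beta)\le K$ for all $i$ and all $\beta\in\Theta$. Let $\|\cdot\|_*$ be the version of $\|\cdot\|$ computed from a fresh sketch in each pass. Put $\eta=\mu/(3K)$ and replace (1)–(2) by*
$$(l,h)\in\mathop{\arg\min}_{1\le l\le m,\ h\in\Lambda_l}\Big\{g^{\rm T}(h-b)+c_l-c_0+\frac\mu3\|h-b\|_*^2\Big\},\qquad (b^+,c^+)=(1-\eta)(b,c_0)+\eta(h,c_l).$$
*Let $e_t$ be the value of $L(\beta_t)+c_0-\min_k(\min_{\Lambda_k}L+c_k)$ after round $t$. If $r\ge Cd$, with $d$ as in Theorem 1, then $e_p\le(1-\eta)^pe_0$ with probability at least $1-e^{-z}$.*

When the rows are i.i.d., each round can use new rows, so one pass is enough. We need one more condition.

**Assumption 3.** *For $\beta\in\Theta$ and $u$ as in Assumption 2, $\|\beta\|\le K$ and $P\exp[\,|\{y-\dot\psi(x^{\rm T}\beta)\}x^{\rm T}u|/K]\le2$.*

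For logistic regression this follows from Assumptions 1–2 after enlarging $K$.

**Algorithm 2.** Start from $\beta_0\in\Lambda_1$. For $t=1,\dots,T$, put $a_t=4(T-t+1)^2$ and $n_t=\lfloor n/a_t\rfloor$.

1. Store the next $r$ rows as the subsample. Let $g$ be the average gradient at $\beta_{t-1}$ over the following $n_t$ rows.
2. Apply (1)–(2) with $b=\beta_{t-1}$, $c_0=0$ and $c_k=\tau q_k/n_t$. Set $\beta_t=b^+$.

**Theorem 2.** *Let the rows be i.i.d. from $P$ and let Assumptions 1–3 hold. Let $z\ge1$ and $d=s+\log(mT)+z$. There are constants $\tau$ and $C$, depending only on $K$ and $\mu$, with the following property. If $r\ge Cd$ and $n\ge4T^2r$, then Algorithm 2 reads each row at most once and, with probability at least $1-e^{-z}$,*
$$L(\beta_T)\le\min_k\Big\{\min_{\Lambda_k}L+C\,\frac{q_k+\log m+z}n\Big\}+\Big(\frac{Cd}r\Big)^T.\tag{4}$$

With $T=\lceil\log n\rceil$ and $r=\lceil3Cd\rceil$, the last term is at most $1/n$. The terms $q_k/n$ and $\log(m)/n$ are unavoidable in the worst case even with unlimited computation (Tsybakov, 2003; Rigollet, 2012). The cost is $O(nq)$ operations plus $2mT$ fits on $r$ rows, so it contains no term proportional to $nm$.

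## 4 Lower Bounds for Averaging and Selection

A *$p$-pass algorithm with $M$ bits* reads the rows $p$ times in their stored order. Between rows it retains one of $2^M$ states. It has free access to the candidate list, $n$, its position in the data, and a random string. Its computation is unrestricted.

This covers pilot estimation, response-dependent probabilities, repeated subsampling, sketches and score corrections, whenever they fit within the budget. We write $M=rq$. Storing $r$ rows with $b$ bits per entry amounts to replacing $r$ by a multiple of $rb$.

### 4.1 Model Averaging

**Theorem 3.** *Consider linear or logistic regression, with $p\ge1$ and $r\ge2$. There are a dimension $q\le C_pr\log^2r$, a list of singleton candidates with $s+\log m\le C_p\log r$, and a family of datasets with the following property. Every $p$-pass algorithm with $rq$ bits that returns a model average has, on some dataset in the family, excess loss at least*
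$$c_p\,r^{-p}(\log r)^{-2p-1}$$
*with probability at least $1/2$. The datasets satisfy Assumptions 1–2 with constants depending only on $p$.*

Thus the exponent in (3) cannot be improved in general, even when only the weights remain to be found.

### 4.2 Model Selection

**Theorem 4.** *Let $p\ge1$ and $r\ge2$. In each case below there are a dimension $q$ and a family of datasets with the following property. Every $p$-pass selection rule with $rq$ bits has, on some dataset in the family, excess loss at least $\gamma$ with probability at least $1/2$.*

*(i) Linear regression, with all unconstrained two-variable submodels as candidates. Here $q\le C_0pr$ and $\gamma=c(pr)^{-1/2}$, for absolute constants $C_0,c>0$.*

*(ii) Logistic regression with covariates in $\{-1,1\}^q$. The candidates are all $s$-variable submodels with coefficients in the Euclidean unit ball, where $s\ge2$ is even. Here $q\le C_s(pr)^{1/(s-1)}$ and $\gamma=c_s(pr)^{-1/2-1/(s-1)}$.*

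*The datasets satisfy Assumptions 1–2, with absolute constants in (i) and constants depending only on $s$ in (ii).*

In case (i), selection to accuracy $\epsilon$ requires $pr$ of order at least $\epsilon^{-2}$. On the same data, Algorithm 1 reaches that accuracy with $O(\log(1/\epsilon))$ passes and $O(\log(1/\epsilon))$ stored rows. Case (ii), with $s\ge4$, shows that the obstruction persists when $r$ is much larger than $q$.

The next result compares upper and lower bounds in one model of computation, with memory counted in bits on both sides.

**Corollary 1.** *Fix $p$. Consider linear regression problems whose data entries are fractions with a known common denominator. Suppose that $s$, $\log m$, $\log n$, and the bit lengths of the numerators and denominator are at most $\log^2r$. Suppose also that a known $\beta_0\in\Lambda_1$ has mean squared residual at most $4$. Let $\mathcal E_{\rm avg}(r)$ and $\mathcal E_{\rm sel}(r)$ be the infima of the excess losses that $p$-pass averaging and selection algorithms with $rq$ bits can guarantee, with probability $2/3$, on all such problems. As $r\to\infty$,*
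$$\mathcal E_{\rm avg}(r)=r^{-p+o(1)},\qquad \mathcal E_{\rm sel}(r)=r^{-1/2+o(1)} .$$

## 5 Conclusion

Under a memory constraint, averaging has a computational advantage over selection in addition to its known statistical advantage. In the setting of Corollary 1, each further pass raises the optimal averaging exponent by one and leaves the selection exponent unchanged. Under Assumptions 1–3, one pass over i.i.d. data attains the full-data oracle rate.

The lower bounds concern worst-case row order. Theorem 3 uses fixed coefficients and $q>r$, so special lists or lower dimensions may permit faster averaging. The number of fits remains linear in $m$, the constants are not optimized, and we report no numerical study.

# Supplementary Material

## S.1 Some useful lemmas

Consider one round with current average $b$. Put $V_0=\{0\}$, $q_0=0$ and
$$W_{jkl}=\operatorname{span}(b)+V_j+V_k+V_l .$$
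Vectors in $W_{jkl}$ have at most $(T+3)s$ nonzero entries. We use two conditions, required for all $j,k,l\in\{0,\dots,m\}$, all $w,w'\in W_{jkl}$ and all $\beta\in\Theta\cap W_{jkl}$:
$$|w^{\rm T}\{\nabla^2L^*(\beta)-\nabla^2L(\beta)\}w'|\le\delta\|w\|\|w'\|,\tag{S.1}$$
$$|\{g-\nabla L(b)\}^{\rm T}w|\le\nu_{jkl}\|w\|.\tag{S.2}$$

**Lemma S.1.** *Let Assumptions 1–2 hold, condition on $b$, and let $z\ge1$.*

*(a) If $r\ge s+\log m+z$, then (S.1) holds with $\delta^2=C(s+\log m+z)/r$ with probability at least $1-e^{-z}$.*

*(b) Suppose Assumption 3 also holds and $g$ is the average gradient over $n'\ge s+\log m+z$ fresh rows. Then (S.2) holds with $\nu_{jkl}^2=C_1(q_j+q_k+q_l+\log m+z)/n'$ with probability at least $1-e^{-z}$, where $C_1$ depends only on $K$.*

*Proof.* (a) Fix $W=W_{jkl}$, of dimension $D\le3s+1$, and a unit vector $w\in W$. For the subsampled rows put
$$Z_i(\beta)=\ddot\psi(x_i^{\rm T}\beta)(x_i^{\rm T}w)^2,\qquad S=\sup_{\beta\in\Theta\cap W}\Big|\frac1r\sum_{i=1}^r\{Z_i(\beta)-EZ_i(\beta)\}\Big| .$$
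In linear regression $Z_i$ does not depend on $\beta$, and $ES\le Cr^{-1/2}$.

In the other case, separate the term $Z_i(b)$. Apply symmetrization and the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) to $Z_i(\beta)-Z_i(b)$. This difference is a $K$-Lipschitz function of $(x_i^{\rm T}w)^2x_i^{\rm T}(\beta-b)$ that vanishes at zero. With independent signs $\zeta_i$,
$$ES\le\frac C{\sqrt r}+\frac CrE\sup_{\beta\in\Theta\cap W}\Big|\sum_i\zeta_i(x_i^{\rm T}w)^2x_i^{\rm T}(\beta-b)\Big| .$$
Let $w_1,\dots,w_D$ be an orthonormal basis of $W$. Since $\|\beta-b\|\le2K$, the Cauchy–Schwarz inequality and Assumption 2 give
$$ES\le\frac C{\sqrt r}+\frac C{\sqrt r}\Big\{\sum_{a=1}^DP(x^{\rm T}w)^4(x^{\rm T}w_a)^2\Big\}^{1/2}\le C\sqrt{D/r}.$$

In both cases $\sup_\beta|Z_i(\beta)|\le F_i:=K(x_i^{\rm T}w)^2$. Replacing row $i$ by an independent copy shows that the $i$th martingale difference of $rS$ is bounded in absolute value by $F_i+EF_i$. This bound is sub-exponential and independent of the earlier rows. The conditional moment generating function of the difference is therefore at most $e^{C\theta^2}$ for $|\theta|\le1/C$. Chernoff's bound gives
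$$S\le ES+C(\sqrt{t/r}+t/r)$$
with probability at least $1-e^{-t}$.

The unit sphere of $W$ has a $1/4$-net of size at most $9^D$. The norm of a symmetric form is at most twice the largest absolute value of its quadratic form on this net. A union bound over the net and the $(m+1)^3$ triples, with $t=C(s+\log m+z)$, proves (a).

(b) For a fixed unit $w$, Bernstein's inequality bounds the left side of (S.2) by $C(\sqrt{t/n'}+t/n')$, except with probability $2e^{-t}$. Use a $1/2$-net of size at most $5^{q_j+q_k+q_l+1}$ and take $t=C(q_j+q_k+q_l+\log m+z)$. A union bound over nets and triples proves (b). □

**Lemma S.2.** *Let Assumption 1, (S.1) and (S.2) hold with $\delta\le\mu/200$. Put $\kappa=\mu/40$ and $\lambda=800\delta^2/\mu^2\le1/50$. Let $j,l$ be the indices chosen in (1). For every $k\in\{0,\dots,m\}$ and $\beta\in\Lambda_k$,*
$$L(b^+)+c^++\kappa\|b^+-\beta\|^2\le L(\beta)+c_k+\lambda\kappa\|b-\beta\|^2+\frac{20}\mu\nu_{jkl}^2 .\tag{S.3}$$

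*Proof.* All points below lie in $\Theta\cap W_{jkl}$, where $\tilde L$ is strongly convex with modulus $\mu'=\mu-\delta$. Give $f,h,\beta$ the penalties $c_j,c_l,c_k$, and give each formal convex combination of them the same combination of penalties. Write $G$ for $\tilde L$ plus the penalty.

Let $v=(f+h)/2$. The two minimizations in (1) give $G(f)\le G(\beta)$ and
$$G(v)\le G\Big(\frac{f+\beta}2\Big)\le G(\beta)-\frac{\mu'}8\|f-\beta\|^2 .$$
Since $b^+=(f+v)/2$, a second use of strong convexity gives, with $D=\|b^+-\beta\|$,
$$G(b^+)\le G(\beta)-\frac{\mu'}{16}\|f-\beta\|^2-\frac{\mu'}2\|f-b^+\|^2\le G(\beta)-\frac{\mu'}{18}D^2 .\tag{S.4}$$
The last step uses $(a+a')^2\le18(a^2/16+a'^2/2)$.

Let $\Delta=\tilde L-L$. Then $\nabla\Delta(b)=g-\nabla L(b)$ and $\nabla^2\Delta=\nabla^2L^*-\nabla^2L$. Every point on the segment from $\beta$ to $b^+$ is within $\|b-\beta\|+D$ of $b$. Hence (S.1) and (S.2) imply
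$$|\Delta(b^+)-\Delta(\beta)|\le(\nu_{jkl}+\delta\|b-\beta\|+\delta D)D .$$
Combine this with (S.4) and $\mu'/18-\delta\ge\mu/20$ to obtain
$$L(b^+)+c^+-L(\beta)-c_k\le-\frac\mu{20}D^2+(\nu_{jkl}+\delta\|b-\beta\|)D .$$
The last product is at most $\mu D^2/40+(20/\mu)(\nu_{jkl}^2+\delta^2\|b-\beta\|^2)$, which proves (S.3). □

The next lemma is a standard pointer-chasing bound (Nisan and Wigderson, 1993; Guha and McGregor, 2009). We prove the form that we need.

**Lemma S.3.** *Let $N=2^B$. Let $v_1\in[N]$ and the maps $\phi_1,\dots,\phi_p:[N]\to[N]$ be independent and uniform, and put $v_{j+1}=\phi_j(v_j)$. Suppose the data consist of blocks of fixed lengths determined by $\phi_p,\dots,\phi_1,v_1$, in that order. A $p$-pass algorithm with $M$ bits finds $v_{p+1}$ with probability at most*
$$\frac1N+p\Big\{\frac{p(p+1)M+pB}N\Big\}^{1/2}.$$

*Proof.* Fix the random string and write $\phi_0=v_1$. Let $H_t$ consist of $v_1,\dots,v_t$ and the states at the ends of all blocks in the first $t$ passes. An event $\{H_t=h\}$ is an intersection of events that each involve one input. The inputs are therefore independent given $H_t$. This remains true when the subsequent states are appended in order.

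Let $\epsilon_t$ be the expected total variation distance between the law of $v_{t+1}$ given $H_t$ and the uniform law. Then $\epsilon_0=0$. For $t<p$, let $H'$ extend $H_t$ by the states in pass $t+1$ after the blocks $\phi_p,\dots,\phi_{t+1}$.

Given $H_t$, the pointer $v_{t+1}$ depends only on $\phi_t$, so its law given $H'$ equals its law given $H_t$. The passage from $H'$ to $H_{t+1}$ reveals only functions of $H'$ and $\phi_0,\dots,\phi_t$. It therefore leaves the conditional law of $\phi_{t+1}$ unchanged.

Let $\Delta(v)$ be the total variation distance between the law of $\phi_{t+1}(v)$ given $H'$ and the uniform law. The preceding observations and Pinsker's inequality give
$$\epsilon_{t+1}=E\Delta(v_{t+1})\le\epsilon_t+\frac1N\sum_vE\Delta(v)\le\epsilon_t+\Big\{\frac1N\sum_vI(\phi_{t+1}(v);H')\Big\}^{1/2},$$
where $I$ denotes mutual information in bits. The values $\phi_{t+1}(v)$ are independent, so the sum is at most the entropy of $H'$. That entropy is at most $p(p+1)M+pB$. Finally, the output is a function of $H_p$, and it equals $v_{p+1}$ with probability at most $1/N+\epsilon_p$. □

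We also use the set-disjointness theorem (Kalyanasundaram and Schnitger, 1992; Razborov, 1992). There is an absolute $c_*>0$ such that two players with shared randomness need at least $c_*N$ bits of communication to decide, with error at most $1/3$ on every input, whether their sets $A,A'\subset[N]$ intersect.

**Lemma S.4.** *Suppose that two players holding $A,A'\subset[N]$ use shared randomness to label $N$ candidates by $[N]$ and to construct the two halves of a dataset in a family $\mathcal D$. Each knows whether their own construction succeeded, and both succeed with probability at least $0.95$. Suppose that, upon success and if $A\cap A'\ne\emptyset$, every candidate without a label in $A\cap A'$ has excess loss at least $\gamma$. If $4pM+8<c_*N$, then every $p$-pass selection rule with $M$ bits has excess loss at least $\gamma$ with probability at least $1/2$ on some dataset in $\mathcal D$.*

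*Proof.* Suppose a rule violates the conclusion. The players exchange two success bits, simulate the rule with $2pM$ bits, and use two more bits to check whether its output has a label in both sets. They never report a false intersection, and they find an existing one with probability at least $0.475$. Two independent runs have error less than $1/3$ and use at most $4pM+8$ bits. This contradicts the disjointness theorem. □

## S.2 Proofs of the upper bounds

### S.2.1 Proof of Theorem 1

Apply Lemma S.1(a) conditionally in each round, with $z+\log p$ in place of $z$. With probability at least $1-e^{-z}$, Lemma S.2 then applies in every round with $\nu_{jkl}=0$ and a common $\lambda\le\min(1/50,Cd/r)$. For the sketch, apply Lemma S.1(a) to the distribution of a sketched row.

Fix $k\ge1$ and $\beta\in\Lambda_k$. Let $e_t$ be the penalized loss of $\beta_t$ minus $L(\beta)+c_k$, and put $D_t=\|\beta_t-\beta\|^2$. Applying (S.3) first to $\beta$ and then to the additional candidate $\beta_{t-1}$ gives
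$$e_t+\kappa D_t\le\lambda\kappa D_{t-1},\qquad e_t\le e_{t-1}.\tag{S.5}$$
Put $\Phi_t=e_t+(1-\lambda)\kappa D_t$. Adding the two inequalities with weights $1-\lambda$ and $\lambda$ yields $\Phi_t\le\lambda\Phi_{t-1}$, whatever the sign of $e_t$. The first inequality alone gives $\Phi_1\le\lambda\kappa D_0$. Hence $e_p\le\Phi_p\le\lambda^p\kappa D_0$, which implies (3). □

### S.2.2 Proof of Proposition 1

Apply Lemma S.1(a) to the sketch with the quadratic loss. With probability at least $1-e^{-z}$, in every round and for all $l$ and $\beta\in\Lambda_l$,
$$\tfrac12\|\beta-b\|^2\le\|\beta-b\|_*^2\le\tfrac32\|\beta-b\|^2 .$$
Let $-v$ be the minimum in the definition of $(l,h)$ in round $t$. For every $k$ and $\beta\in\Lambda_k$, strong convexity gives
$$L(\beta)+c_k-L(b)-c_0\ge g^{\rm T}(\beta-b)+c_k-c_0+\frac\mu3\|\beta-b\|_*^2\ge-v .$$
Thus $v\ge e_{t-1}$. The upper curvature bound gives
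$$e_t-e_{t-1}\le\eta\{g^{\rm T}(h-b)+c_l-c_0\}+K\eta^2\|h-b\|_*^2=-\eta v .$$
Hence $e_t\le(1-\eta)e_{t-1}$. □

### S.2.3 Proof of Theorem 2

The algorithm uses at most $Tr+n\sum_ta_t^{-1}\le n/4+n\pi^2/24<n$ rows. Put $z_t=z+\log a_t$. Then $n_t\ge r$ and $s+\log m+z_t\le3d$. Apply both parts of Lemma S.1 in round $t$, conditionally on the past, with $z_t$ in place of $z$. The total failure probability is at most $2e^{-z}\sum_ta_t^{-1}<e^{-z}$. Outside this event, Lemma S.2 holds in all rounds with a common $\lambda\le\min(1/50,Cd/r)$.

Take $\tau=80C_1/\mu$. Since $c^+\ge\tau(q_j+q_l)/(4n_t)$, the penalty on the left of (S.3) absorbs the part of $20\nu_{jkl}^2/\mu$ that involves $q_j+q_l$.

Fix $k\ge1$ and $\beta\in\Lambda_k$. Put $e_t=L(\beta_t)-L(\beta)$, $D_t=\|\beta_t-\beta\|^2$, and
$$v_t=2\tau(q_k+\log m+z_t)/n_t .$$
Applying (S.3) to $\beta$ and to $\beta_{t-1}$ gives both inequalities in (S.5), with $v_t$ added to each right side. Therefore $\Phi_t\le\lambda\Phi_{t-1}+v_t$ and $\Phi_1\le\lambda\kappa D_0+v_1$, so
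$$e_T\le\lambda^T\kappa D_0+\sum_{t=1}^T\lambda^{T-t}v_t .$$
We have $D_0\le4K^2$ and $n_t\ge n/(2a_t)$. Also, $\sum_t50^{-(T-t)}a_t(1+\log a_t)$ is bounded by an absolute constant. Enlarging $C$ gives (4). □

## S.3 Proofs of the lower bounds

### S.3.1 Proof of Theorem 3

In both families, $0\le\ddot\psi\le1$, $\ddot\psi\ge1/5$ on $[-1/2,1/2]$, and $\dot\psi(1/2)\le2/3$.

Let $Q\ge4$ be the smallest power of four with $Q\ge144p^5rB$, where $B=2\log_2Q$. Then $Q\le C_pr\log r$ and $B\le C_p\log r$. Put $N=Q^2$. Identify $[N]$ with both $[Q]\times[Q]$ and $\{-1,1\}^B$, and write $v(\ell)$ for the $\ell$th sign of $v$. Take $v_1,\phi_1,\dots,\phi_p$ as in Lemma S.3.

*The data.* There are $p+1$ blocks of $2^Q$ rows each, stored in the order $p,\dots,0$. All responses equal one. Each block has its own covariates, which vanish in the other blocks.

In block $0$, every row has $x_{0,\ell}=v_1(\ell)$ for $\ell\in[B]$. In block $j\ge1$, the rows are indexed by $\zeta\in\{-1,1\}^Q$, and
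$$x_{j,a}=\zeta_a,\qquad x_{j,i,\ell}=-Q^{-1/2}\sum_{a'=1}^Q\phi_j(a',i)(\ell)\,\zeta_{a'},\qquad a,i\in[Q],\ \ell\in[B].$$
Let $E_j$ denote the average over block $j$. For $j\ge1$, each covariate of that block has mean zero and second moment one under $E_j$. The dimension is $q=B+pQ(B+1)\le3pQB$.

*The candidates.* Define
$$\Gamma_j=\frac{(600BQ)^{-j}}{3B},\qquad \alpha_j=\Big(\frac{\Gamma_{j-1}}{12}\Big)^{1/2},\qquad \gamma_j=\frac{\alpha_j}{10B\sqrt Q}.$$
For each $u=(u_1,\dots,u_{p+1})\in[N]^{p+1}$, let $\beta(u)$ be the vector whose linear predictor in the respective blocks is
$$\theta_0^u=\frac1{2B}\sum_\ell u_1(\ell)x_{0,\ell},\qquad 
\theta_j^u=\alpha_jx_{j,a}+\gamma_j\sum_\ell u_{j+1}(\ell)x_{j,i,\ell},\quad\text{where }u_j=(a,i).$$
This list does not depend on the inputs. It has $m=N^{p+1}$ and $s=B+p(B+1)$.

*A good average reveals the path.* Let $v=(v_1,\dots,v_{p+1})$ and $u\ne v$. Then
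$$\nabla L(\beta(v))^{\rm T}\{\beta(u)-\beta(v)\}=\frac1{p+1}\sum_{j=0}^pR_j,\qquad R_j=E_j[\{\dot\psi(\theta_j^v)-1\}(\theta_j^u-\theta_j^v)] .$$
Let $J+1$ be the first position where $u$ and $v$ differ. Then $R_j=0$ for $j<J$. We claim that $R_J\ge\Gamma_J$.

If $J=0$, then $\theta_0^v=1/2$ and $\theta_0^u-\theta_0^v\le-1/B$, so $R_0\ge1/(3B)$.

If $J\ge1$, write $v_J=(a,i)$ and $X_\ell=v_{J+1}(\ell)x_{J,i,\ell}$. Since $v_{J+1}=\phi_J(a,i)$, we have $E_J\zeta_aX_\ell=-Q^{-1/2}$. Also $E_J(\theta_J^v-\alpha_J\zeta_a)^2\le\gamma_J^2B^2$. Because $\dot\psi$ is 1-Lipschitz and $\alpha_J\le1/2$,
$$-E_J[\{\dot\psi(\theta_J^v)-1\}X_\ell]\ge\frac{\dot\psi(\alpha_J)-\dot\psi(-\alpha_J)}{2\sqrt Q}-\gamma_JB\ge\frac{\alpha_J}{5\sqrt Q}-\gamma_JB=\gamma_JB .$$
The difference $\theta_J^u-\theta_J^v$ is $-2\gamma_J$ times a nonempty sum of the $X_\ell$. Hence $R_J\ge2\gamma_J^2B=\Gamma_J$, as claimed.

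For $j>J$, both predictors have mean zero and root mean square at most $1.1\alpha_j$. We may replace the constant $1$ in $R_j$ by $\dot\psi(0)$, which gives $|R_j|\le3\alpha_j^2=\Gamma_{j-1}/4$. These bounds sum to at most $\Gamma_J/2$. Thus $\sum_jR_j\ge\Gamma_J/2\ge\Gamma_p/2$.

By convexity, every probability vector $\omega$ satisfies
$$L\Big(\sum_u\omega_u\beta(u)\Big)-L(\beta(v))\ge(1-\omega_v)\frac{\Gamma_p}{2(p+1)} .$$
In particular, $\beta(v)$ is the best candidate. An excess loss below $\Gamma_p/\{4(p+1)\}$ forces $\omega_v>1/2$ in every representation of the output, and so determines $v_{p+1}$.

With $M=rq$, we have $p(p+1)M+pB\le9p^3rQB$. The bound in Lemma S.3 is therefore at most $1/N+1/4\le1/2$. Hence, on some input, the excess loss is at least
$$\frac{\Gamma_p}{4(p+1)}\ge c_pr^{-p}(\log r)^{-2p-1}$$
with probability at least $1/2$.

*The assumptions.* Within a block, $x^{\rm T}w$ is a constant or a linear form in independent signs, and $E_j(x^{\rm T}w)^2\le(p+1)\|w\|^2$. Thus Assumption 2 holds with $K=2\sqrt{p+1}$.

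For $\beta\in\Theta$ we have $E_j(x^{\rm T}\beta)^2\le1$, so $|x^{\rm T}\beta|>4$ on at most $1/16$ of each block. Also $E_j(x^{\rm T}w)^4\le3\{E_j(x^{\rm T}w)^2\}^2$. In the logistic case, the Cauchy–Schwarz inequality gives
$$E_j\ddot\psi(x^{\rm T}\beta)(x^{\rm T}w)^2\ge\ddot\psi(4)(1-\sqrt3/4)E_j(x^{\rm T}w)^2 .$$
This verifies Assumption 1. □

### S.3.2 Proof of Theorem 4

(i) Let $Q$ be a power of four, $q=2Q$ and $N=Q^2$. A player holding $A\subset[Q]^2$ sets $\sigma_{ab}=-1$ for $(a,b)\in A$, and $\sigma_{ab}=1$ otherwise. For each $(\zeta_0,\dots,\zeta_Q)\in\{-1,1\}^{Q+1}$, the player creates the row
$$y=1,\qquad x_a=1+\zeta_a,\qquad x'_b=1+\frac45\zeta_0+\frac3{5\sqrt Q}\sum_{a=1}^Q\sigma_{ab}\zeta_a .$$
The other player does the same with $A'$. Give the model $\{x_a,x'_b\}$ the label $(a,b)$.

In the pooled data, every covariate has mean one and variance one. Two different $x_a$ are uncorrelated, and two different $x'_b$ have correlation at least $7/25$. The correlation of $x_a$ and $x'_b$ is $-\epsilon$, with $\epsilon=3/(5\sqrt Q)$, if $(a,b)\in A\cap A'$. Otherwise it is nonnegative.

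For a pair with correlation $\rho$, symmetry and convexity show that the least mean squared residual is
$$\min_t\Big\{(1-t)^2+\frac{1+\rho}2t^2\Big\}=\frac{1+\rho}{3+\rho}.$$
This increases with $\rho$. If the sets intersect, every pair without a label in the intersection therefore has excess loss at least
$$\frac12\Big(\frac13-\frac{1-\epsilon}{3-\epsilon}\Big)\ge\frac\epsilon9=\frac1{15\sqrt Q}.$$
Choose $Q$ of order $pr$ with $8prQ+8<c_*Q^2$, and apply Lemma S.4. On each half of the data, $x^{\rm T}w$ is affine in independent signs and has second moment at most $2\|w\|^2$. This gives Assumption 2 with an absolute constant.

(ii) Let all responses equal one, so that the loss of a row is $\varphi(x^{\rm T}\beta)$ with $\varphi(t)=\log(1+e^{-t})$. Under a reference distribution $P_0$, let the covariates be independent signs with a small rational mean $\eta>0$, chosen below in terms of $s$. For $|S|=s$, put $\chi_S(x)=\prod_{j\in S}(x_j-\eta)$ and
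$$F(t)=\min_{\beta\in\Lambda_S}P_0\{(1+t\chi_S)\varphi(x^{\rm T}\beta)\}.$$
The function $F$ is concave and does not depend on $S$ or $q$.

*The slope of $F$.* Put $a=\log\{(1+\eta)/(1-\eta)\}$ and $X_S=\sum_{j\in S}x_j$, and require $a\sqrt s<1$. The mass function of $(x_j)_{j\in S}$ is proportional to $e^{aX_S/2}$. At $t=0$, the derivative of the objective in $\beta_j$ at $\beta=a1_S$ is thus proportional to $\sum_xx_j/\cosh(aX_S/2)$, which is zero by symmetry. By strict convexity, $a1_S$ is the unique minimizer.

A minimum of a compact continuous family of affine functions is differentiable wherever the minimizer is unique. Using $P_0\{(x_j-\eta)h(x_j)\}=(1-\eta^2)\{h(1)-h(-1)\}/2$ in each coordinate, we obtain
$$F'(0)=P_0\{\chi_S\varphi(aX_S)\}=\Big(\frac{1-\eta^2}2\Big)^s\int_{[-a,a]^s}\varphi^{(s)}(t_1+\dots+t_s)\,dt_1\cdots dt_s .$$
Now $\varphi'(t)=\{\tanh(t/2)-1\}/2$, and every odd Taylor coefficient of $\tanh$ is nonzero. Hence $\varphi^{(s)}(0)\ne0$ for even $s$. Fix $\eta$ small enough that $F'(0)\ne0$. By concavity, all chord slopes of $F$ in some neighborhood of zero are within $|F'(0)|/2$ of $F'(0)$.

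*The data.* Let $N=\binom qs$. The players label the $s$-subsets by a shared uniform permutation, and we identify subsets with their labels. The player holding $A$ forms
$$U_A(x)=\sum_S\Big(1\{S\in A\}-\frac{|A|}N\Big)\chi_S(x).$$
For fixed $x$, this is a centered sum sampled without replacement from numbers in $[-2^s,2^s]$. Hoeffding's (1963) inequality gives
$$\operatorname{pr}\{|U_A(x)|>H\}\le2\exp\{-H^2/(2\cdot4^sN)\}.$$
Take $H=C_s\sqrt{Nq}$. With probability at least $0.95$, both $|U_A|$ and $|U_{A'}|$ are at most $H$ at all $2^q$ points.

Choose a rational $\epsilon$ with $1/(4H)\le|\epsilon|\le1/(2H)$ and with sign opposite to that of $F'(0)$. On the event above, $(1+\epsilon U_A)P_0$ is a probability distribution with density in $[1/2,3/2]$. Its masses are rational, with a common denominator that does not depend on $A$ or the permutation. It is therefore the empirical distribution of a dataset of fixed size. Each player contributes this dataset.

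The pooled density is $1+\sum_St_S\chi_S$, where
$$t_S=\frac\epsilon2\Big(1\{S\in A\}+1\{S\in A'\}-\frac{|A|+|A'|}N\Big),\qquad |t_S|\le|\epsilon| .$$
Every $S'\ne S$ contains a coordinate outside $S$, so $\chi_{S'}$ is orthogonal to all functions of the coordinates in $S$. The least loss of model $S$ is thus exactly $F(t_S)$. If $q$ is large in terms of $s$ and the sets intersect, every model outside the intersection has excess loss at least
$$|\epsilon F'(0)|/4\ge c_sq^{-(s+1)/2}.$$

Since $N\ge(q/s)^s$, taking $q=\lceil C_s(pr)^{1/(s-1)}\rceil$ with $C_s$ large ensures $4prq+8<c_*N$. Lemma S.4 gives the stated bound.

Finally, linear forms under $P_0$ are sub-Gaussian relative to their $L^2$ norms, and the pooled density lies in $[1/2,3/2]$. This gives Assumption 2. Assumption 1 follows from $|x^{\rm T}\beta|\le\sqrt s$ on $\Theta$. □

### S.3.3 Proof of Corollary 1

*Lower bounds.* The loss calculations for Theorems 3 and 4(i) use only that the signs $\zeta_a$ have mean zero and are pairwise orthogonal. We may therefore replace the full cube by nonconstant columns of a Sylvester–Hadamard matrix of order $2Q$, with $2Q$ rows in every block. Then $n=O(pQ)$, and all entries are multiples of $1/(5\sqrt Q)$ of size $O(\sqrt Q)$.

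For large $r$ these problems meet the size restrictions. The residual condition holds for any candidate in Theorem 3, and for $\beta_0=0$ in Theorem 4(i). Both lower bounds follow.

*Averaging.* Run Algorithm 1 with zero penalties and sketches of $r'=\lfloor r/\log^3r\rfloor$ rows. Let $X$ and $Y$ be the data matrix and response vector. In pass $t$, store exactly the integer sums that define the sketch, $X^{\rm T}Y$, and the columns of $X^{\rm T}X$ indexed by the support of $\beta_{t-1}$. Keep the sums from earlier passes.

With a fixed tie-breaking rule, these integers determine every score and iterate, so no real number has to be retained. There are $O(p(r'+ps)q)$ integers of $O(\log^2r)$ bits each, which fit in $rq$ bits for large $r$.

A best candidate $\beta$ has mean squared residual at most $4$, so $\|\beta-\beta_0\|\le4$. Theorem 1 with $z=2$ gives excess loss at most $C_p(\log^5r/r)^p$.

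*Selection.* Use one such sketch of $(X,Y)$ and select the candidate with the smallest sketched residual. Apply Lemma S.1(a) with the response appended as a covariate and its coordinate direction in place of $b$. With probability at least $2/3$, every candidate's mean squared residual is preserved within a factor $1\pm\delta$, uniformly over its coefficients, where $\delta=O\{(\log^5r/r)^{1/2}\}$. The selected candidate's mean squared residual is then at most $(1+\delta)/(1-\delta)$ times the optimum. The optimum is at most $4$, so the excess loss is $O(\delta)$. □
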